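\documentclass[11pt]{llncs}
\usepackage{fullpage,amsmath,amssymb}

\newcommand{\Oh}[1]{\ensuremath{\mathcal{O}\left( {#1} \right)}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{Nearly Tight Bounds on the Complexity of\\
    Testing the Entropy of a Markov Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

By the Shannon-McMillan-Breiman Theorem (see, e.g.,~\cite{CT06}), a long enough sample from a stationary ergodic source reveals the source's entropy, but the theorem does not say how long that sample must be.  For memoryless sources over an alphabet of size $\sigma$, Batu, Dasgupta, Kumar and Rubinfeld~\cite{BDKR05} bounded the number of characters needed to approximate the entropy to within a given factor.  For Markov sources, Kamath and Verd\'u~\cite{KV16} showed that accurate estimation requires assumptions about mixing.  Han, Jiao, Lee, Weissman, Wu and Yu~\cite{HJL18} showed that constant additive error takes $\Theta(\sigma^2/\log\sigma)$ characters for reversible first-order sources whose relaxation times lie in a suitable range.

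Gagie~\cite{Gag09} considered a more basic question, in which a $k$th-order source is promised to have entropy either $0$ or at least $h$.  He proved that, for $h=\log(\sigma-k)$ and large $\sigma$, reading $(\sigma-k)^{k/2-\epsilon}$ characters gives no constant advantage over flipping a coin.  He later proved~\cite{Gag10} that $\Omega(\sigma^{k/2})$ characters are needed to succeed with probability $2/3$, even for $h=\log\sigma$.  This appears to be the best lower bound to date, and we have found no upper bound.  Both proofs use the fact that a short random string rarely repeats a $k$-tuple.  An upper bound calls for the converse, a birthday paradox for \emph{every} source of high entropy, and the versions we know make other assumptions: Kim, Montenegro, Peres and Tetali~\cite{KMPT10} use bounds on mixing, while Bencs et al.~\cite{BGJ26} and Dozier~\cite{Doz26} treat non-backtracking walks on undirected graphs.

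We now prove nearly matching upper and lower bounds for stationary ergodic sources, with no assumption about mixing or reversibility.  For Gagie's promise, $h=\log(\sigma-k)$ with $k$ fixed and $\sigma\to\infty$, the number of characters needed and sufficient for error probability $\delta$ is
\[(1+o(1))\sqrt{2\ln\tfrac{1-\delta}{\delta}}\;\sigma^{k/2}\,.\]
For general $\sigma$, $k$ and $h$, however, the birthday bound can be far too small.  For example, if $h=\eta\log\sigma$ with $\eta$ constant, then succeeding with probability $2/3$
\begin{itemize}
\item takes $\Theta(\sigma^{k/2})$ characters when $\eta>3/4$;
\item takes $\sigma^{2(1-\eta)k}$ characters, up to factors polynomial in $k\log\sigma$, when $1/2<\eta\le3/4$;
\item is impossible with any number of characters when $\eta<1/2$.
\end{itemize}
The lower bounds come from a source that hides a counter in its output.  The upper bounds come from a birthday paradox that assumes only stationarity and high entropy.  We do not close the polylogarithmic gaps in the middle range and at its boundary, and we find the leading constant only when $\sigma\to\infty$ and $h=(1-o(1))\log\sigma$.

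Throughout, $\Sigma=\{0,\ldots,\sigma-1\}$ with $\sigma\ge2$, $k\ge1$, $0<h\le\log\sigma$, logarithms are binary, and
\[N=\sigma^k\,,\qquad \ell=\lceil\log N\rceil\ge k\,,\qquad \Delta=k(\log\sigma-h)\,.\]
We assume $N$ is sufficiently large, and asymptotic notation refers to $N\to\infty$, uniformly in $\sigma$, $k$ and $h$.  A \emph{source} is a stationary $k$th-order Markov process $(Y_t)$ over $\Sigma$.  Its \emph{context} at time $t$ is $X_t=Y_{t-k+1}\cdots Y_t$ and its entropy is $H(Y_1\mid X_0)$.  It is \emph{ergodic} if the chain of contexts is irreducible on the contexts of positive probability; it may be periodic.  (The proofs in~\cite{Gag09,Gag10} choose where the zero-entropy source starts.  Requiring stationarity makes lower bounds stronger, and upper bounds need some such requirement, because a source could otherwise be started among rare contexts where it is almost deterministic.)

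Let $\err(n)$ be the infimum, over randomized algorithms that read at most $n$ characters, of the worst-case probability of guessing wrongly on an ergodic source with entropy either $0$ or at least $h$.  It is convenient to work with the odds
\[Q(n)=\frac{\err(n)}{1-\err(n)}\,,\]
which are at most $1$ and do not increase with $n$.  We say a string has a \emph{conflict} if two occurrences of the same $k$-tuple in it are followed by different characters.

\begin{lemma}\label{lem:reduce}
Let $0\le p\le1$.
\begin{enumerate}
\item[(a)] If, for every source with entropy at least $h$, the first $n$ characters have no conflict with probability at most $p$, then $Q(n)\le p$.
\item[(b)] Let $P$ be the distribution of $n$ characters from an ergodic source with entropy at least $h$, and let $P_0$ be a mixture of the corresponding distributions for ergodic sources with entropy $0$.  If $P(s)\ge pP_0(s)$ for every string $s$, then $Q(n)\ge p$.
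\end{enumerate}
\end{lemma}

\begin{proof}
For (a), guess ``at least $h$'' if there is a conflict, and otherwise guess ``$0$'' with probability $1/(1+p)$.  A source with entropy $0$ never produces a conflict, so both kinds of error have probability at most $p/(1+p)$.  For (b), an algorithm with worst-case error $\delta$ guesses ``$0$'' with probability at least $1-\delta$ under $P_0$, and hence with probability at least $p(1-\delta)$ under $P$.  Thus $\delta\ge p(1-\delta)$. \qed
\end{proof}

Call a cyclic string \emph{simple} if the $k$-tuples starting at its positions are all distinct.  Reading a simple cyclic string forever, from a uniformly random position, gives an ergodic source with entropy $0$.  Our first lower bound is the argument of~\cite{Gag10}, made cyclic and given the right constant; see Pemantle~\cite{Pem04} for a related limit law.  We use the Lov\'asz Local Lemma (see, e.g.,~\cite{AS08}): if $0<x<1$ and each of $M$ events has probability at most $x(1-x)^d$ and is mutually independent of all but at most $d$ of the others, then none occurs with probability at least $(1-x)^M$.

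\begin{lemma}\label{lem:uniform}
If $2k\le n\le N^{2/3}$ then $Q(n)\ge\exp\left(-(1+o(1))\,n^2/(2N)\right)$.
\end{lemma}

\begin{proof}
Choose $y\in\Sigma^n$ uniformly and index it by $\mathbb Z_n$.  The $k$-tuples at distinct positions $s$ and $s+d$ are equal when $y_u=y_{u+d}$ for $u=s,\ldots,s+k-1$.  These $k$ equations form a forest, since a cycle would put a whole coset of a non-trivial subgroup of $\mathbb Z_n$ within $k\le n/2$ consecutive positions.  They therefore all hold with probability $1/N$.  Each of these $\binom n2$ events shares characters with at most $4kn$ others, so the Local Lemma applies with $x=(1+N^{-1/4})/N$.  Hence $y$ is simple with probability
\[p\ge(1-x)^{\binom n2}\ge\exp\left(-(1+o(1))\,n^2/(2N)\right)\,.\]
Let $P$ be the distribution of $y$ and $P_0$ its distribution given that it is simple.  Then $P\ge pP_0$, and $P$ comes from a source with entropy $\log\sigma$.  Since $P_0$ is invariant under rotation, it is a mixture as required in Lemma~\ref{lem:reduce}(b). \qed
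\end{proof}

To pass the birthday bound, we make every $k$-tuple show the time.  Markers and counters are standard tools for building positioning sequences (see, e.g.,~\cite{CDK19}); here we must also leave almost all the remaining space for random characters.  Let $K=(4k)^{15}$.

\begin{lemma}\label{lem:clock}
For each integer $J$ with $1\le J\le N/K$ and each flag $a\in\{0,1\}$, there are an integer $J'\ge J$ and sets $C_j\subseteq\Sigma^k$ for $j\in\mathbb Z_{J'}$, each of size at least $N/(4KJ)$, with the following property.  If $0\le r<k$, then any $k$-tuple consisting of the last $k-r$ characters of a word in $C_j$ followed by the first $r$ characters of a word in $C_{j+1}$ determines $r$ and $j$.  Moreover, it determines $a$ even when $J$ is unknown.
\end{lemma}

\begin{proof}
Each word will contain $f$ fields, taking values in sets $V_1,\ldots,V_f$ with $\prod_i|V_i|\ge N/K$.  We first explain how to store $j$ in them.  Let $i_0\ge1$ be least with $|V_1|\cdots|V_{i_0}|\ge J$.  Put $d_i=|V_i|$ for $i<i_0$, $d_{i_0}=\lceil J/(d_1\cdots d_{i_0-1})\rceil$, and $d_i=1$ for $i>i_0$.  Then $d_i\le|V_i|$ for all $i$, and $J'=\prod_id_i$ lies between $J$ and $2J$.  Split $V_i$ as evenly as possible into classes numbered $0,\ldots,d_i-1$.  Write $j$ with radices $d_1,\ldots,d_f$, least significant digit first, as $j_1,\ldots,j_f$.  A word in $C_j$ has an arbitrary member of class $j_i$ in its $i$th field, so
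\[|C_j|\ge\prod_i\lfloor|V_i|/d_i\rfloor\ge\frac{\prod_i|V_i|}{2J'}\ge\frac N{4KJ}\,.\]
The first $i$ digits of $j+1$ determine the first $i$ digits of $j$, because they give its residue modulo $d_1\cdots d_i$.  Therefore, once we know $r$, we can recover $j$ provided no field is cut by the ends of the tuple.

Suppose $\sigma\ge4k$.  Fix disjoint sets $\Sigma_0$ and $\Sigma_1$ of $\lfloor\sigma/(4k)\rfloor$ characters each.  Make each character a field, with $V_1=\Sigma_a$ and $V_2=\cdots=V_k=\Sigma\setminus(\Sigma_0\cup\Sigma_1)$.  Then $\prod_i|V_i|\ge\frac N{8k}(1-\frac1{2k})^{k-1}\ge N/K$.  The tuple contains exactly one character of $\Sigma_0\cup\Sigma_1$, which shows $a$ and $r$, and no field is cut.

Now suppose $\sigma<4k$, so $k$ is large.  Let $u$ be least with $\sigma^u\ge4k$, so $\sigma^u<(4k)^2$, and let every $V_i$ be $V=\Sigma^u\setminus\{0^u\}$.  A word consists of the header $1\,a\,1\,0^{3u}\,1$, then $f=\lfloor(k-3u-4)/u\rfloor-1$ fields, then a check field, and then enough $1$s to reach length $k$.  The check field holds the element of $V$ with rank $(j_1+\cdots+j_f)\bmod|V|$.  We have
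\[|V|^f\ge\sigma^{k-5u-4}\left(1-\tfrac1{4k}\right)^k\ge\tfrac34N(4k)^{-14}\ge N/K\,.\]
The tuple is a rotation of a word with the same header and padding in which at most one field, the one that is cut, equals $0^u$.  Read cyclically, it thus has no run of more than $3u-2$ zeros except the run $0^{3u}$ in the header.  That run shows $r$, and then we can read $a$.  If field $i\le f$ is cut, we recover all the digits of $j$ except $j_i$ as before.  In that case the check field comes intact from the word in $C_j$, and it gives us $j_i$. \qed
\end{proof}

The next proof also uses slow switching between two behaviours, a familiar obstacle to estimation (cf.~\cite{KV16}).

\begin{lemma}\label{lem:lower}
For every $n\ge2$,
\[Q(n)\ge\min\left\{1,\ \frac{\Delta-\log(4K)}{\log\min(n,N)}\right\}\,.\]
\end{lemma}

\begin{proof}
Given the sets from Lemma~\ref{lem:clock}, consider the process that emits independent uniformly random words from $C_0,C_1,\ldots$, cycling through the sets, with its phase uniform among the $kJ'$ possibilities.  The context determines the phase and contains all that has been emitted of the current word.  The process is therefore a source, and its entropy is at least $\frac1k\log\frac N{4KJ}$.

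Let $\kappa=\log(4K)$ and $g=\log\min(n,N)$.  Let $\mathcal S_1$ be the source just described with $a=1$ and $J=1$; its entropy is at least $(\log N-\kappa)/k$.  We define a second source $\mathcal S_0$ using $a=0$.  If $n\le N/K$, it is the source with $J=n$.  Its first $n$ characters involve each $C_j$ at most once.  We could thus generate them by choosing one word from each $C_j$, concatenating these words into a cyclic string, which is simple by Lemma~\ref{lem:clock}, and reading from a random position.  If $n>N/K$, we take $J=1$, fix one word from each set, and let $\mathcal S_0$ read the resulting simple cyclic string from a random position.  In both cases $\mathcal S_0$ has entropy at least $(\log N-g-\kappa)/k$, it shares no context with $\mathcal S_1$, and the distribution $P_0$ of its first $n$ characters is a mixture as in Lemma~\ref{lem:reduce}(b).

We may assume $\Delta>\kappa$.  Take any $p$ with $0<p<\min\{1,(\Delta-\kappa)/g\}$.  Let $\nu_0$ and $\nu_1$ be the distributions of $k+1$ consecutive characters of $\mathcal S_0$ and $\mathcal S_1$, and for $0<\zeta<1$ let
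\[\nu=(1-\zeta)\left(p\nu_0+(1-p)\nu_1\right)+\zeta\sigma^{-k-1}\,.\]
The first and last $k$ characters have the same distribution under $\nu$, so $\nu$ defines a source.  This source is ergodic, and even aperiodic, because $\nu$ has full support.  As $\zeta\to0$, its transition probabilities at the contexts of $\mathcal S_i$ tend to those of $\mathcal S_i$, because the two sets of contexts are disjoint.  Its entropy therefore tends to a limit of at least $(\log N-\kappa-pg)/k>h$, and the probability of each string $s$ of length $n$ tends to a limit of at least $pP_0(s)$.  By Lemma~\ref{lem:reduce}(b), $Q(n)\ge p$. \qed
\end{proof}

We turn to the upper bound.  For the next three lemmas, fix a source with entropy at least $h$ and an integer $n$ with $N^{1/3}\le n\le N/\ell^4$.  Let
\[L=k\ell\,,\qquad m=\lfloor(n-k)/L\rfloor\,,\qquad T=mL\,,\qquad
\tau=\frac n{N\ell^5}\,,\qquad\beta=\frac{\log(1/\tau)}k\,.\]
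Notice that $L\le\ell^2$, $n-2\ell^2\le T\le n$, $\tau\le\ell^{-9}$ and $k(\log\sigma-\beta)=\log(n/\ell^5)>0$.  We use only the characters $Y_{1-k},\ldots,Y_T$, and divide the positions $1,\ldots,T$ into $m$ \emph{blocks} of length $L$.  In place of mixing, we obtain independence by conditioning on
\[Z=(X_0,X_L,X_{2L},\ldots,X_T)\,.\]
Given $Z$, the blocks are independent by the Markov property.

Let $I_t=-\log\Pr[Y_t\mid Z,Y_1,\ldots,Y_{t-1}]$, evaluated at the characters actually emitted.  Given $Z$, both $I_t$ and $X_t$ depend only on the characters up to $t$ in the block containing $t$.  Call a position $t$ in block $i$ a \emph{record} if
\[I_{s+1}+\cdots+I_t\ge\beta(t-s)\qquad\mbox{whenever }(i-1)L\le s<t\,,\]
and call it \emph{good} if also $t\ge(i-1)L+k$.  (Records are the times in Pliss's Lemma~\cite{Pli72}, whose argument we adapt below.)  For $(i-1)L\le s<t\le iL$ and any $x\in\Sigma^k$,
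\begin{equation}\label{eq:good}
\Pr[\,t\mbox{ is good and }X_t=x\mid Z,Y_1,\ldots,Y_s\,]\le2^{-\beta\min(t-s,\,k)}\,.
\end{equation}
To see why, put $j=\min(t-s,k)$ and condition further on the characters up to $t-j$.  Then $x$ prescribes the next $j$ characters.  Their conditional probability is $2^{-(I_{t-j+1}+\cdots+I_t)}$, which is at most $2^{-\beta j}$ if they make $t$ good.  Taking $s=(i-1)L$ gives, in particular,
\begin{equation}\label{eq:tau}
\Pr[\,t\mbox{ is good and }X_t=x\mid Z\,]\le\tau\,.
\end{equation}

\begin{lemma}\label{lem:many}
For $0<\theta<1$, the probability that fewer than $(\theta-1/\ell)T$ positions are good is at most
\[\frac{\Delta+k\theta\log(4/\theta)+2}{(1-\theta)\log(n/\ell^5)}\,.\]
\end{lemma}

\begin{proof}
At most $mk=T/\ell$ records are not good, so it is enough to bound the probability of the event $F$ that there are fewer than $\theta T$ records.  Let $S=\sum_tI_t=-\log\Pr[Y_1,\ldots,Y_T\mid Z]$.  Then
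\[\Ex[S]=H(Y_1,\ldots,Y_T\mid Z)\ge H(Y_1,\ldots,Y_T\mid X_0)-m\log N\ge T(h-1/k)\,.\]
If a random variable has at most $M$ values, then its self-information exceeds $\log M+v$ with probability at most $2^{-v}$.  Integrating, the expected excess over $\log M+v$ is at most $2^{1-v}$.  Thus, with $v=\log(1/\theta)$, the variables
\[R=\sum_t\max(I_t-\log\sigma-v,\,0)\qquad\mbox{and}\qquad R'=\max(S-T\log\sigma,\,0)\]
satisfy $\Ex[R]\le2\theta T$ and $\Ex[R']\le2$.

Within a block, consider the partial sums of $I_t-\beta$, starting from $0$.  Their running maximum can rise only at a record $t$, and then by at most $I_t-\beta$.  Hence $S-\beta T$ is at most the sum of $I_t-\beta$ over all records.  When $F$ occurs, this gives
\[S\le\beta T+\theta T(\log\sigma+v-\beta)+R=T\log\sigma-(1-\theta)T(\log\sigma-\beta)+\theta Tv+R\,.\]
Otherwise we use $S\le T\log\sigma+R'$.  Taking expectations,
\[T(h-1/k)\le T\log\sigma-\Pr[F]\,(1-\theta)T(\log\sigma-\beta)+\theta T\log(4/\theta)+2\,.\]
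Multiplying by $k/T$ and using $2k\le T$ proves the lemma. \qed
\end{proof}

We next show that good positions obey a birthday paradox.  We use the following case of a theorem of Arratia, Goldstein and Gordon~\cite[Theorem~1]{AGG89}.  Suppose we have finitely many events $A_\alpha$, and each index $\alpha$ has a set of indices $B_\alpha\ni\alpha$ such that $A_\alpha$ is independent of the family of events with indices outside $B_\alpha$.  Let
\[\lambda=\sum_\alpha\Pr[A_\alpha]\,,\quad
b_1=\sum_\alpha\sum_{\alpha'\in B_\alpha}\Pr[A_\alpha]\Pr[A_{\alpha'}]\,,\quad
b_2=\sum_\alpha\sum_{\alpha'\in B_\alpha\setminus\{\alpha\}}\Pr[A_\alpha\cap A_{\alpha'}]\,.\]
If $\lambda>0$, then the probability that none of the events occurs is at most $e^{-\lambda}+(b_1+b_2)/\lambda$.  To keep $b_1$ and $b_2$ small we discount frequent contexts, much as Diakonikolas and Kane~\cite{DK16} flatten distributions.  The tendency of repetitions to come in clusters is controlled by
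\[\rho=L^2\tau+\sum_{d=1}^{k-1}(4d+1)2^{-\beta d}\,.\]
We always have $\rho\le2k^2$.  If $n\le N^{2/3}$ then $2^{-\beta}\le\sigma^{-1/3}$, so
\begin{equation}\label{eq:rho}
\rho\le\ell^{-5}+\Oh{\sigma^{-1/3}}\,.
\end{equation}

\begin{lemma}\label{lem:birthday}
Condition on any value of $Z$.  Let $m_0\le m$ and let $W$ be the expected number of good positions in the first $m_0$ blocks.  The probability that the contexts in those blocks are all distinct is at most
\[\exp\left(-\frac{W^2/(1+1/\ell)-n^2/\ell^3}{(2+4\rho)N}\right)+\frac4\ell\,.\]
\end{lemma}

\begin{proof}
We consider only the first $m_0$ blocks.  Let $\mu_i(x)$ be the expected number of good positions in block $i$ with context $x$, so $\mu_i(x)\le L\tau$ by~(\ref{eq:tau}).  Let $\mu(x)=\sum_i\mu_i(x)$ and $\phi(x)=1+N\mu(x)/(\ell n)$.  Since $\sum_x\mu(x)=W\le n$,
\[\sum_x\phi(x)\le(1+1/\ell)N\qquad\mbox{and}\qquad\mu(x)/\phi(x)\le\ell n/N\,.\]
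For each pair of positions $s<t$ in different blocks, choose $U_{st}\in[0,1]$ uniformly and independently.  Call $(s,t)$ a \emph{match} if $s$ and $t$ are good, $X_s=X_t$ and $U_{st}\le1/\phi(X_s)$.  Let $M_{ij}$ be the number of matches between blocks $i$ and $j$.  By the independence of the blocks and the Cauchy-Schwarz Inequality,
\begin{equation}\label{eq:first}
\sum_{i<j}\Ex[M_{ij}]=\frac12\sum_x\frac{\mu(x)^2-\sum_i\mu_i(x)^2}{\phi(x)}
\ge\frac12\left(\frac{W^2}{(1+1/\ell)N}-L\tau W\right)
\ge\frac1{2N}\left(\frac{W^2}{1+1/\ell}-\frac{n^2}{\ell^3}\right).
\end{equation}

Now fix $i<j$ and consider two different pairs $(s,t)$ and $(s',t')$, with $s,s'$ in block $i$ and $t,t'$ in block $j$.  Let $d=\max(|s-s'|,|t-t'|)$, and name the pairs so that $s'=s+d$ or $t'=t+d$.  If $s'=s+d$, condition on $U_{st}$, all of block $j$, and block $i$ up to position $s$.  This decides whether $(s,t)$ is a match and fixes $X_{t'}$.  By~(\ref{eq:good}) and the independence of the blocks, $(s',t')$ is then a match with probability at most $2^{-\beta\min(d,k)}$.  The case $t'=t+d$ is symmetric.  Given $(s,t)$, there are at most $4d+1$ choices of $(s',t')$ for each $d$, and at most $L^2$ altogether.  Hence $\Ex\big[\binom{M_{ij}}2\big]\le\rho\,\Ex[M_{ij}]$, that is, $\Ex[M_{ij}^2]\le(1+2\rho)\Ex[M_{ij}]$.  By the Cauchy-Schwarz Inequality again, the event $A_{ij}=A_{ji}$ that $M_{ij}>0$ satisfies
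\begin{equation}\label{eq:second}
\Pr[A_{ij}]\ge\Ex[M_{ij}]/(1+2\rho)\,.
\end{equation}

The event $A_{ij}$ is independent of the family of events involving neither block $i$ nor block $j$.  Given the characters in block $i$, the events $A_{ij}$ for different $j$ are independent, and their conditional probabilities sum to at most
\[\sum_{s\ \mathrm{in\ block}\ i}\mu(X_s)/\phi(X_s)\le L\ell n/N\le1/\ell\,.\]
It follows that $\sum_{j'\ne i}\Pr[A_{ij'}]\le1/\ell$ and $\sum_{j'\ne i,j}\Pr[A_{ij}\cap A_{ij'}]\le\Pr[A_{ij}]/\ell$.  With $\lambda=\sum_{i<j}\Pr[A_{ij}]$, both $b_1$ and $b_2$ are thus at most $2\lambda/\ell$.  Therefore the probability that there is no match is at most $e^{-\lambda}+4/\ell$, which is trivially true also when $\lambda=0$.  Bounding $\lambda$ by~(\ref{eq:first}) and~(\ref{eq:second}) completes the proof. \qed
\end{proof}

A repeated context need not cause a conflict.  If it does not, however, the rest of the sample is forced, and a forced continuation is unlikely to produce a good position.

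\begin{lemma}\label{lem:upper}
If $N^{1/3}\le n\le N/\ell^4$ and $5/\ell\le\theta<1$, then
\[Q(n)\le\frac{\Delta+k\theta\log(4/\theta)+2}{(1-\theta)\log(n/\ell^5)}
+\exp\left(-\frac{(\theta-4/\ell)^2\,n^2}{(2+4\rho)N}\right)+\frac5\ell\,.\]
\end{lemma}

\begin{proof}
Condition on any value of $Z$.  By Lemmas~\ref{lem:reduce}(a) and~\ref{lem:many}, it is enough to show that the last two terms bound the probability that there is no conflict and at least $(\theta-1/\ell)T$ positions are good.

Choose $m_0\le m$ as large as possible such that the expected number $W$ of good positions in the first $m_0$ blocks is at most $(\theta-2/\ell)T$.  The actual number is a sum of independent variables between $0$ and $L$, so its variance is at most $LT$.  By Chebyshev's Inequality, it reaches $(\theta-1/\ell)T$ with probability at most $\ell^4/T$.  If $m_0=m$, we are done.  Otherwise it remains to bound the probability that there is no conflict and some position after the first $m_0$ blocks is good.

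Since $m_0<m$, we have $W>(\theta-2/\ell)T-L\ge(\theta-3/\ell)n$.  As $2/\ell\le\theta-3/\ell\le1$, this implies
\[W^2/(1+1/\ell)-n^2/\ell^3\ge(\theta-4/\ell)^2n^2\,.\]
By Lemma~\ref{lem:birthday}, the probability that no context repeats in the first $m_0$ blocks is at most the exponential term plus $4/\ell$.

Finally, condition on the first $m_0$ blocks and suppose $X_s=X_t$ for some $s<t\le m_0L$.  If there is no conflict then, by induction, $Y_{t+j}=Y_{s+j}$ for $1\le j\le T-t$.  So at most one continuation avoids a conflict.  Its conditional probability is $2^{-(I_{m_0L+1}+\cdots+I_T)}$, which is at most $2^{-\beta k}=\tau$ if it contains a good position.  The lemma follows because $4/\ell+\ell^4/T+\tau\le5/\ell$. \qed
\end{proof}

For a constant $\delta$ with $0<\delta<1/2$, let $q=\delta/(1-\delta)$ and let $n^*$ be the least $n$ with $\err(n)\le\delta$, or equivalently $Q(n)\le q$.  We put $n^*=\infty$ if there is no such $n$.  Our first theorem settles the problem from~\cite{Gag09}, including the leading constant.

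\begin{theorem}\label{thm:sharp}
Suppose $\sigma\to\infty$ and $h=(1-o(1))\log\sigma$, with $k$ varying arbitrarily; for example, $h=\log(\sigma-k)$ with $k\le\sigma/2$.  Then, for every constant $c>0$,
\[\err\big(\lceil c\,\sigma^{k/2}\rceil\big)\to\frac1{1+e^{c^2/2}}\,.\]
Consequently $n^*=(1+o(1))\sqrt{2\ln(1/q)}\;\sigma^{k/2}$.
\end{theorem}

\begin{proof}
Let $n=\lceil c\sqrt N\rceil$.  Lemma~\ref{lem:uniform} gives $\liminf Q(n)\ge e^{-c^2/2}$.  Now apply Lemma~\ref{lem:upper} with any constant $\theta\in(0,1)$.  Both $\Delta$ and $k$ are $o(\log N)$, so the first term tends to $0$, and $\rho\to0$ by~(\ref{eq:rho}).  Hence $\limsup Q(n)\le e^{-\theta^2c^2/2}$.  Letting $\theta\to1$ shows $Q(n)\to e^{-c^2/2}$, which is the first claim.  The second follows because $Q$ is monotone. \qed
\end{proof}

Beyond the birthday bound, we can determine the optimal error probability for all $\sigma$, $k$ and $h$.

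\begin{theorem}\label{thm:error}
For every $n\ge\ell^3\sqrt N$,
\[\frac{\err(n)}{1-\err(n)}=\min\left\{1,\ \frac{k(\log\sigma-h)}{\log\min(n,\sigma^k)}\right\}\pm\Oh{\frac{\log\ell}\ell}\,.\]
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:lower}, since $\log(4K)=\Oh{\log\ell}$.  For the upper bound, recall $Q(n)\le1$, and first suppose $n\le N/\ell^4$.  Apply Lemma~\ref{lem:upper} with $\theta=5/\ell$.  Then $k\theta\log(4/\theta)\le5\log\ell$ and $\Delta\le\log N\le2\log n$, so the first term is $\Delta/\log n+\Oh{(\log\ell)/\ell}$.  Since $\rho\le2\ell^2$, the second term is at most $\exp(-\ell^2/10)$.  For larger $n$, use $Q(n)\le Q(\lfloor N/\ell^4\rfloor)$ and $\log\lfloor N/\ell^4\rfloor\ge\log N-\Oh{\log\ell}$. \qed
\end{proof}

In particular, suppose $h=\eta\log\sigma$ and $n=\lceil\sigma^{\alpha k}\rceil$ for positive constants $\eta$ and $\alpha$.  By Lemma~\ref{lem:uniform} and Theorem~\ref{thm:error}, guessing correctly with probability bounded away from $1/2$, the criterion used in~\cite{Gag09}, is impossible when $\alpha<\max(1/2,1-\eta)$ and possible when $\alpha>\max(1/2,1-\eta)$.  Our last theorem gives the complexity for any constant error probability.  The three ranges listed at the start are the case $\delta=1/3$, for which $D=\sigma^{2(1-\eta)k}$.

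\begin{theorem}\label{thm:main}
Fix $0<\delta<1/2$ and $\epsilon>0$, and let
\[D=\left(\sigma/2^h\right)^{k(1-\delta)/\delta}\,.\]
There is a constant $\gamma$, depending only on $\delta$, such that the following hold whenever $\sigma^k$ is sufficiently large.
\begin{enumerate}
\item[(a)] If $D\le\sigma^{(1/2-\epsilon)k}$ then $n^*=\Theta(\sigma^{k/2})$, with constants depending only on $\delta$ and $\epsilon$.
\item[(b)] If $D\le\sigma^k/\ell^\gamma$ then $\ell^{-\gamma}\max(\sigma^{k/2},D)\le n^*\le\ell^\gamma\max(\sigma^{k/2},D)$.
\item[(c)] If $D>\sigma^k\ell^\gamma$ then $n^*=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Notice $\log D=\Delta/q$.  By Lemma~\ref{lem:uniform}, we always have $n^*\ge(1-o(1))\sqrt{2N\ln(1/q)}$.  By Lemma~\ref{lem:lower}, if $n^*$ is finite then
\[\min(n^*,N)\ge D/(4K)^{1/q}\ge D/\ell^{16/q}\,.\]
For $\gamma\ge16/q$, this proves (c) and the lower bounds in (a) and (b).

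For the upper bound in (a), we have $\Delta\le q(1/2-\epsilon)\log N$ and $k\le\log N$.  Apply Lemma~\ref{lem:upper} with $n=\lceil c\sqrt N\rceil$, for constants $c$ and $\theta$.  The first term is at most
\[\frac{q(1-2\epsilon)+2\theta\log(4/\theta)}{1-\theta}+o(1)\,,\]
which is at most $q(1-\epsilon)$ if we choose $\theta$ small enough.  By~(\ref{eq:rho}), $\rho$ is bounded by an absolute constant, so we can then choose $c$ large enough that the second term is at most $q\epsilon/2$.  Thus $Q(n)<q$.

For the upper bound in (b), let $n=\lfloor\ell^\gamma\max(\sqrt N,D)\rfloor$, so $\ell^3\sqrt N\le n\le N$.  Since $\log n\ge\Delta/q+\gamma\log\ell-1$ and $\log n\le\ell$,
\[\frac\Delta{\log n}\le q-\frac{q(\gamma\log\ell-1)}\ell\,.\]
If $\gamma$ is a large enough multiple of $1/q$, then Theorem~\ref{thm:error} gives $Q(n)<q$. \qed
\end{proof}

\end{document}
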